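# From Memory Structure to Sharp Generalization Rates for State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Li (2024) bounded the generalization gap of a linear State Space Model (SSM), trained on $n$ sequences of length $T$, by $(\psi+1)^2\,\mathcal O(\log^{3/2}(Tn/\delta)/\sqrt n)$. Here $\psi$ couples the memory of the model with the mean and variance of the data. Under a weaker assumption, we prove that for a model with state dimension $m$, measure $\psi\ge1$ and risk $R$, the leading term of the gap is at most of order

$$\psi\sqrt{R}\,\log\Big(e+\frac{\psi^2}{R}\Big)\sqrt{\frac{\log\min\{T,\ mV\log T\}}{n}},$$

where $V$ measures how much the input variance changes over time. Thus the bound is nearly linear in $\psi$ for models that fit the data, and for stationary inputs the horizon enters only through $\log\log T$. A lower bound matches this rate up to a constant, jointly in $n,m,T,V,\psi$ and $R$, when $\psi^2/R$ is at most polynomial in $\min\{m,T\}$. In particular, we determine the exact worst-case order of the uniform gap studied by Liu and Li. We also obtain a fast-rate guarantee for their regularizer.

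## 1 Introduction

State space models process a sequence through a linear differential equation and are now a standard component of architectures for long sequences (Gu et al., 2022). Since their purpose is to remember far into the past, it is natural to ask how many training sequences this memory costs.

Liu and Li (2024) gave a data-dependent answer. They introduced a measure $\psi$ that weights the convolution kernel by the mean and standard deviation of the input. For sub-Gaussian, Hölder continuous inputs they proved that, with probability at least $1-\delta$,

$$\sup_{\theta\in\Theta}|R_x(\theta)-R_n(\theta)|\le(\psi(\Theta)+1)^2\cdot\mathcal O\Big(\frac{\log^{3/2}(Tn/\delta)}{\sqrt n}\Big),\tag{1}$$

where $R_x$ and $R_n$ are the population and empirical risks. Two kinds of structure are missing from (1). It uses only the diagonal of the input covariance, so it does not distinguish strongly correlated inputs from weakly correlated ones. It also treats the kernel as an arbitrary integrable function, so it gains nothing from the finite state dimension. We use both kinds of structure. Our contributions are the following.

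- We prove a bound in which $(\psi+1)^2$ is replaced by $(\psi+1)\sqrt{R_x}$ times one logarithm, and $\log^{3/2}(Tn)$ is replaced by $\sqrt{\log\min\{T,mV\log T\}}$. It holds for all parameters at once and implies (1).
- We prove a matching lower bound using stable SSMs. The state dimension, the variance profile and the horizon each contribute a necessary term. In particular, no bound in terms of $\psi$, $m$ and $n$ alone is possible, even for constant variance.
- We prove an oracle inequality for training with the penalty $\psi^2$ proposed by Liu and Li. In the realizable case its rate is $\widetilde{\mathcal O}((\psi^2+1)/n)$.

## 2 Related Works

**Generalization of RNNs and SSMs.** Norm-based bounds for recurrent networks appear in Chen et al. (2020) and Tu et al. (2020). The closest result to ours is (1). Rácz et al. (2024) obtain length-independent bounds for deep, stable, discrete-time SSMs whose inputs have bounded $\ell_2$ norm. Petreczky et al. (2026) give PAC-Bayesian bounds when the data come from a stationary linear system. We keep the single-layer setting of Liu and Li, which assumes neither bounded input energy nor a model for the data.

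**Risk-dependent bounds for $\ell_1$ classes.** Bounds that improve at small risk were developed by Srebro et al. (2010) and Bartlett et al. (2012), with additional powers of $\log n$. Larsen and Schalburg (2025) prove a tight analogue for voting classifiers. For the square loss with bounded coordinates, the question is closely tied to restricted isometries (Bourgain, 2014; Haviv and Regev, 2017; Brugiapaglia et al., 2021). Burstein et al. (2026a) reached the optimal number of rows at fixed distortion by *entropic descent*; see also Burstein et al. (2026b).

Our auxiliary Lemma 1 combines entropic descent with a decomposition by magnitude, as in Bourgain and Haviv–Regev, and with the complexity bound for entropy balls of Meir and Zhang (2003). We do not claim these techniques as new. Our lower bound uses the subspace construction of Błasiok et al. (2019) as one ingredient.

**Structure of exponential sums.** An SSM kernel belongs to a shift-invariant space of dimension at most $m$. Borwein and Erdélyi (2006) showed that such functions cannot concentrate far from the endpoints of an interval. Chen and Price (2019) and Erdélyi et al. (2020) use inequalities of this type to choose sampling distributions. We use one to choose a prior on the time axis.

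## 3 Preliminaries

Section 3.1 fixes the model and notation. Section 3.2 gives an example that suggests the form of the bound.

### 3.1 SSMs and their memory structure

We consider the single-input single-output model

$$h'(t)=Ah(t)+Bx(t),\qquad h(0)=0,$$

with output $Ch(t)$, state $h(t)\in\mathbb R^m$ and parameter $\theta=(C,A,B)$. Its kernel is $\rho_\theta(s)=Ce^{As}B$. We call it *stable* if all eigenvalues of $A$ have negative real part. Our upper bounds do not require stability.

Fix $T\ge3$. The training pairs $(x_i,y_i)$ are independent copies of $(x,y)$, where $|y|\le1$. The input has mean $\mu$ and covariance $K$, with $\mu(s)$ and $\sqrt{K(s,s)}$ integrable on $[0,T]$. The risks are

$$R_x(\theta)=\mathbb E\Big|\int_0^T\rho_\theta(T-s)x(s)\,ds-y\Big|^2,\qquad R_n(\theta)=\frac1n\sum_{i=1}^n\Big|\int_0^T\rho_\theta(T-s)x_i(s)\,ds-y_i\Big|^2 .$$

Put $w_\theta(s)=\rho_\theta(T-s)\sqrt{K(s,s)}$ and $b_\theta=\int_0^T\rho_\theta(T-s)\mu(s)\,ds$, and define

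$$\psi(\theta)=\|w_\theta\|_{L^1[0,T]}+|b_\theta|,\qquad W_\theta=\psi(\theta)+1 .$$

The quantity in (1) is $\psi(\Theta)=\sup_\Theta\|w_\theta\|_1+\sup_\Theta|b_\theta|$.

Divide $[0,T]$ into the *cells* $[0,1),[1,2),\dots,[\lceil T\rceil-1,T]$. The *memory distribution* of $\theta$ gives a cell $c$ the mass

$$\nu_\theta(c)=\frac{\int_c|w_\theta|}{\|w_\theta\|_1}.$$

If $\|w_\theta\|_1=0$, relative entropies involving $\nu_\theta$ are taken to be zero.

For an interval $J$, set $v(J)=1$ if $J$ has length at most one or if $K(s,s)$ vanishes on $J$. Otherwise set $v(J)=\sup_J\sqrt{K(s,s)}/\inf_J\sqrt{K(s,s)}$. The *variation index* of the input is the infimum of $\sum_Jv(J)$ over finite partitions of $[0,T]$ into intervals. It always lies in $[1,\lceil T\rceil]$. It equals $1$ for constant variance, and is $\mathcal O(\log T)$ when $K(s,s)=1+s$.

We write $\operatorname{Log}u=\log(e+u)$. In the main text, $\lesssim$ hides a constant depending only on the parameters $\sigma,L,H$ of Assumption 1 below.

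### 3.2 Motivation: two inputs with the same mean and variance

Take $\rho_\theta(s)=M^{-1/2}e^{-s/M}$ with $1\le M\le T$, and a centered input with unit variance. Then $\psi(\theta)\asymp\sqrt M$. If the input is constant in time, the output has variance $\psi(\theta)^2\asymp M$. If it is an Ornstein–Uhlenbeck process, with $K(s,t)=e^{-|s-t|}$, the output variance is at most

$$\frac1M\int_0^\infty\!\!\int_0^\infty e^{-(s+t)/M}e^{-|s-t|}\,ds\,dt=\frac{M}{M+1}<1 .$$

For both inputs, (1) needs $n\gg M^2$ to make the gap small. The risk does distinguish the two, because it depends on the whole covariance. This suggests that the risk should appear in the bound. For the second input, our theorem needs only $n\gg M$, up to logarithms.

## 4 Main results

We state the upper bound in Section 4.1 and the lower bound in Section 4.2. Section 4.3 applies the upper bound to regularized training.

### 4.1 A sharp generalization bound of SSMs

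Let $\|Z\|_{\rm sg}=\inf\{a>0:\mathbb Ee^{Z^2/a^2}\le2\}$.

**Assumption 1.** We have $x(s)=\mu(s)+\sqrt{K(s,s)}\,\tilde x(s)$, where $\tilde x$ has continuous paths and, for some $\sigma,L,H>0$,

$$\|\tilde x(s)\|_{\rm sg}\le\sigma,\qquad\|\tilde x(s)-\tilde x(t)\|_{\rm sg}\le L|s-t|^H\qquad\text{for all }s,t\in[0,T].$$

**Theorem 1.** *Suppose that Assumption 1 holds and that the variation index is at most $V$. For $m\ge1$ and $\delta\in(0,1)$, put*

$$\Lambda=1+\log\min\{T,\ mV\log T\},\qquad\eta=\frac{\Lambda+\log(1/\delta)}{n}.\tag{2}$$

*With probability at least $1-\delta$, every SSM of state dimension at most $m$ satisfies*

$$|R_x(\theta)-R_n(\theta)|\lesssim W_\theta\sqrt{R_x(\theta)\,\eta}\ \operatorname{Log}\frac{W_\theta^2}{R_x(\theta)}+W_\theta^2\,\eta\operatorname{Log}^2\frac1\eta,\tag{3}$$

$$\big|\sqrt{R_x(\theta)}-\sqrt{R_n(\theta)}\big|\lesssim W_\theta\sqrt\eta\ \operatorname{Log}\frac1\eta .\tag{4}$$

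*More generally, fix a probability distribution $q$ on the cells. With probability at least $1-\delta$, (3) and (4) hold for all SSMs of all dimensions, with $\Lambda$ replaced by any number at least $1+\mathrm{KL}(\nu_\theta\|q)$.*

The first term in (3) is read as zero when $R_x(\theta)=0$. The proof is in Appendix B. Since $R_x(\theta)\lesssim W_\theta^2$, (3) gives, for every set $\Theta$ of such models,

$$\sup_{\theta\in\Theta}|R_x(\theta)-R_n(\theta)|\lesssim(\psi(\Theta)+1)^2(\sqrt\eta+\eta).\tag{5}$$

This implies (1), because $\sqrt\eta+\eta\le4\log(T/\delta)/\sqrt n$.

**Proof sketch.** A dyadic expansion of the input writes the prediction error as a multiple of an average of sub-Gaussian variables. The relative entropy of the averaging weights is at most $\mathrm{KL}(\nu_\theta\|q)$ plus a constant, so no mesh depending on $n$ is needed. We control squares of such averages by entropic descent, after truncating at a level set by the risk. Finally, shift invariance provides a single prior $q$ whose relative entropy from every memory distribution of dimension $m$ is $\mathcal O(\Lambda)$.

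**Discussion of Assumption 1.** Liu and Li assume sub-Gaussian marginals and an almost sure Hölder bound with a deterministic constant. Their assumption implies ours after multiplying $\sigma$ and $L$ by absolute constants. Ours also covers the Ornstein–Uhlenbeck process, whose pathwise Hölder constant is an unbounded random variable. The label need not be a function of the input.

**Comparison to previous bounds.** For stationary inputs and $\eta\le1$, (5) replaces the factor $\log^{3/2}(Tn/\delta)$ in (1) by

$$\sqrt{1+\log m+\log\log T+\log(1/\delta)}.$$

The gain in $\psi$ is polynomial. A model that fits the training data at least as well as the zero kernel has $R_n\le1$. By (4), its gap is small once $n\gg W_\theta^2\Lambda\operatorname{Log}^2W_\theta$, at fixed confidence. In contrast, (1) requires $n\gg W_\theta^4\log^3(Tn)$.

One could also discretize time, truncate the input, and apply the general $\ell_1$ results of Section 2. The horizon would then enter through at least $\sqrt{\log T}$. Theorem 2 with $m\ge T$ shows that this is unavoidable for bounds that use only $\psi$ and the risk. The bound of Rácz et al. (2024) has no explicit $T$, but it depends on the $\ell_2$ norm of the input, which grows like $\sqrt T$ for stationary data.

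**Models with short memory.** Give the $j$-th cell from the end a prior mass proportional to $j^{-2}$. Jensen's inequality yields

$$\mathrm{KL}(\nu_\theta\|q)\le1+2\log(2+\bar t_\theta),\qquad \bar t_\theta=\frac{\int_0^T(T-s)|w_\theta(s)|\,ds}{\|w_\theta\|_1}.$$

So a model with bounded mean lag $\bar t_\theta$ satisfies a bound free of $T$, $m$ and $V$.

### 4.2 Optimality of the generalization bound

In the next theorem, $k$ plays the role of the ratio $\psi^2/R_x$.

**Theorem 2.** *There are absolute constants $c,c_1,T_0>0$ with the following property. Let $T\ge T_0$, $m\ge2$ and $V,\Psi,k\ge1$. Define $\Lambda$ by (2), and let $n\ge c_1k\Lambda\log^2(ek)$. Then there exist*

- *a data distribution with variation index at most $V$ that satisfies Assumption 1 with $\sigma=5$ and $L=H=1$, and*
- *a finite set $\Theta$ of stable SSMs of dimension at most $m$, each with $\psi(\theta)\le\Psi$ and $R_x(\theta)\le\Psi^2/k$,*

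*such that*

$$\mathbb E\max_{\theta\in\Theta}|R_x(\theta)-R_n(\theta)|\ge c\,\Psi^2\sqrt{\frac{\Lambda\,\log(ek)\,\log(e\min\{k,m,T\})}{kn}}.\tag{6}$$

*If $k\le\min\{m,T\}$, then $\tilde x$ is almost surely $1$-Lipschitz, so the assumption of Liu and Li also holds.*

The proof is in Appendix C. To compare the two theorems, note that the first term of (3) increases with $W_\theta$ and with $R_x(\theta)$. For the stated range of $n$, integrating (3) over $\delta$ therefore bounds the left side of (6) by a constant times

$$\Psi^2\log(ek)\sqrt{\frac{\Lambda}{kn}} .$$

This matches (6) whenever $k$ is at most a fixed power of $\min\{m,T\}$. For every $k$, the two bounds differ by at most a constant times $\sqrt{\log(ek)}$.

Taking $k=1$ and using (5), we find that for $n\ge c_1\Lambda$ the worst-case expectation of the left side of (1), over classes with $\psi(\Theta)\le\Psi$, has order

$$\Psi^2\sqrt{\frac{\min\{\log T,\ \log m+\log V+\log\log T\}}{n}} .$$

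Even with two states, the horizon costs $\sqrt{\log\log T}$ for constant variance and $\sqrt{\log T}$ for unrestricted variance.

### 4.3 Generalization bound as a guarantee for regularization

Liu and Li propose minimizing $R_n+\lambda\tau$, where $\tau(\theta)=\psi(\theta)^2$. Since (4) holds for all parameters at once, it gives a guarantee for this method. Write (4) as $|\sqrt{R_x}-\sqrt{R_n}|\le e_nW_\theta$, where $e_n$ is a constant multiple of $\sqrt\eta\operatorname{Log}(1/\eta)$ and $\eta$ is given by (2).

**Proposition 1.** *Let $\Theta$ be any set of SSMs of dimension at most $m$, let $a>0$, and let $\lambda\ge2e_n^2/a$. On the event of Theorem 1, every minimizer $\hat\theta$ of $R_n+\lambda\tau$ over $\Theta$ satisfies*

$$R_x(\hat\theta)\le(1+a)^2\inf_{\theta\in\Theta}\big\{R_x(\theta)+2\lambda(\tau(\theta)+1)\big\}.$$

The proof is in Appendix D. Suppose that some $\theta^*\in\Theta$ has zero risk. Then the choice $a=1$, $\lambda=2e_n^2$ gives

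$$R_x(\hat\theta)\lesssim(\tau(\theta^*)+1)\,\eta\operatorname{Log}^2(1/\eta),$$

without knowledge of $\tau(\theta^*)$.

## 5 Discussions

We have shown how the generalization of a linear SSM depends on its risk, its state dimension, the horizon and the variance profile of its input. Several questions remain. When $\psi^2/R_x$ is superpolynomial in $\min\{m,T\}$, our bounds differ by up to the square root of a logarithm. The lower bound is in expectation, so it does not address the dependence on $\delta$. Proposition 1 uses the population mean and variance, whereas implementations estimate them. Finally, like (1), our results concern a single linear layer.

## A Standard tools

We write $P$ and $P_n$ for population and sample averages, and $\epsilon_i$ for independent uniform signs. Facts (T1)–(T5) can be found in Ledoux and Talagrand (1991) and Boucheron et al. (2013).

**(T1) Change of measure.** $\mathbb E_pg\le\mathrm{KL}(p\|Q)+\log\mathbb E_Qe^g$.

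**(T2) Symmetrization.** For a class of functions $h$,

$$\frac1{2n}\mathbb E\sup_h\Big|\sum_i\epsilon_i(h(Z_i)-Ph)\Big|\le\mathbb E\sup_h|(P_n-P)h|\le\frac2n\mathbb E\sup_h\Big|\sum_i\epsilon_ih(Z_i)\Big|.$$

**(T3) Contraction.** If $\phi$ is $a$-Lipschitz, $\phi(0)=0$, and $F\subset\mathbb R^n$ is bounded, then $\mathbb E\sup_{f\in F}|\sum_i\epsilon_i\phi(f_i)|\le2a\,\mathbb E\sup_{f\in F}|\sum_i\epsilon_if_i|$.

**(T4) Bounded differences.** If $\Phi$ is a function of $N$ independent variables and changing one of them changes $\Phi$ by at most $a$, then $\mathbb P(\Phi>\mathbb E\Phi+a\sqrt N\,t)\le e^{-2t^2}$.

**(T5) Talagrand–Bousquet inequality.** For a countable class of $[0,1]$-valued functions with $Ph^2\le r$, the variable $\Delta=\sup_h|(P_n-P)h|$ satisfies $\Delta\lesssim\mathbb E\Delta+\sqrt{rt/n}+t/n$ with probability at least $1-e^{-t}$.

**(T6) Sudakov minoration for signs** (Talagrand, 2014, Chapter 5). If $M$ vectors $f\in\mathbb R^n$ have pairwise Euclidean distances at least $a$ and entries bounded by $b$ in absolute value, then $\mathbb E\max_f\sum_i\epsilon_if_i\gtrsim\min\{a\sqrt{\log M},\,a^2/b\}$.

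**(T7) Nikolskii inequality** (Borwein and Erdélyi, 2006, with $p=1$). If $f$ lies in a shift-invariant complex space of continuous functions on $\mathbb R$ of dimension at most $m$, and $s$ is interior to a bounded interval $J$, then $|f(s)|\le4m\|f\|_{L^1(J)}/\operatorname{dist}(s,\partial J)$.

The constants here, in Lemmas 1 and 2, and in Appendix C are absolute.

## B Proof for Theorem 1

We need three lemmas. In the first two, $U$ is a countable set and $Q$ is a fixed probability distribution on $U$.

**Lemma 1.** *Let $z_1,\dots,z_n:U\to[-1,1]$, $\kappa\ge1$, $r\in(0,1]$ and $\ell=\log(e/r)$. Put $f_p(i)=\sum_up(u)z_i(u)$. Let $\mathcal P$ be the set of distributions $p$ with $\mathrm{KL}(p\|Q)\le\kappa$ and $\sum_if_p(i)^2\le nr$. Then*

$$\mathbb E\sup_{p\in\mathcal P}\Big|\sum_i\epsilon_if_p(i)^2\Big|\lesssim\sqrt{nr\kappa\ell}.$$

*Proof.* **Step 1: layers.** For $S\subset[n]$, apply (T1) to $g(u)=t|\sum_{i\in S}\epsilon_iz_i(u)|$ and then use Jensen's inequality. This gives

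$$\mathbb E\sup_{p\in\mathcal P}\Big|\sum_{i\in S}\epsilon_if_p(i)\Big|\le\inf_{t>0}\frac{\kappa+\log2+t^2|S|/2}{t}\le2\sqrt{\kappa|S|}.\tag{7}$$

Let $\gamma_j=2^{-j}$, and let $J$ be the least positive integer with $\gamma_J^2\le r$, so that $J\lesssim\ell$. For $|t|\le1$,

$$t^2=\min(t^2,\gamma_J^2)+\sum_{j=1}^J\phi_j(t),\qquad\phi_j(t)=\min(t^2,4\gamma_j^2)-\min(t^2,\gamma_j^2).$$

By (T3) and (7), the first summand contributes at most $8\sqrt{nr\kappa}$.

The function $\phi_j$ is $4\gamma_j$-Lipschitz, takes values in $[0,3\gamma_j^2]$, and vanishes on $[-\gamma_j,\gamma_j]$. Define

$$\Phi_j(S)=\sup_{p\in\mathcal P}\Big|\sum_{i\in S}\epsilon_i\phi_j(f_p(i))\Big|.$$

By (T3), (7) and (T4),

$$\Phi_j(S)\le16\gamma_j\sqrt{\kappa|S|}+6\gamma_j^2\sqrt{|S|}\,X_{j,S},\tag{8}$$

where $X_{j,S}\ge0$ is a function of the signs with $\mathbb P(X_{j,S}>t)\le e^{-2t^2}$. In particular, $\mathbb Ee^{X_{j,S}^2}\le2$.

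**Step 2: entropic descent.** Fix $p\in\mathcal P$ and put $\alpha_k=r16^{-k}$. We run a randomized procedure, independent of the signs, that maintains a distribution $p'$. Initially $p'=Q$.

In stage $k=1,2,\dots$, call an index $i$ *bad* if $|f_p(i)-f_{p'}(i)|>\gamma_k$. While more than $\alpha_kn$ indices are bad, choose a bad $i$ uniformly, let $s$ be the sign of $f_p(i)-f_{p'}(i)$, and replace $p'$ by the distribution proportional to $p'e^{s\gamma_kz_i}$. The next stage continues from the resulting $p'$.

By Hoeffding's lemma, each update decreases $\mathrm{KL}(p\|p')$ by

$$s\gamma_kf_p(i)-\log\mathbb E_{p'}e^{s\gamma_kz_i}\ge\gamma_k|f_p(i)-f_{p'}(i)|-\gamma_k^2/2\ge\gamma_k^2/2 .$$

Hence the numbers $M_k$ of updates in the stages satisfy

$$\sum_kM_k\gamma_k^2\le2\kappa.\tag{9}$$

Let $g_k$ be the function $f_{p'}$ at the end of stage $k$. Then $|g_k-f_p|\le\gamma_k$ outside a set $E_k$ of at most $\alpha_kn$ indices.

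**Step 3: the cost of the record.** The record $\omega$ of the first $k$ stages consists of $k$ finite words in the letters $(i,s)$. Any such list of words determines $g_1,\dots,g_k$ through the update rule, without reference to $p$.

Let $\pi_k^p$ be the law of the record. Define a reference law $\pi_k^0$ as follows: at each step, end the stage with probability $1/2$, and otherwise append a uniform letter. In the likelihood ratio of $\pi_k^p$ to $\pi_k^0$, the end of a stage contributes a factor $2$, and a letter in stage $l$ contributes at most $4/\alpha_l$. Therefore

$$D_k:=\mathrm{KL}(\pi_k^p\|\pi_k^0)\lesssim(\ell+k)\Big(1+\sum_{l\le k}\mathbb EM_l\Big).$$

Using (9), $J\lesssim\ell$ and $\sum_{j\ge l-3}\gamma_j^2\lesssim\gamma_l^2$, we obtain

$$D_k\lesssim\kappa(\ell+k)4^k,\qquad\sum_{j=1}^J\gamma_j^2D_{j+3}\lesssim\kappa\ell.\tag{10}$$

**Step 4: locating the layers.** For $k\ge j+3$, let $S_{j,k}$ be the set of $i$ for which $k$ is the first index, starting from $j+3$, with $|g_k(i)|>\gamma_j-3\gamma_k$. This set is determined by the record of the first $k$ stages. For fixed $j$ the sets $S_{j,k}$ are disjoint. They cover $\{i:|f_p(i)|>\gamma_j\}$, since $E_k$ is empty for large $k$.

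If $i\in S_{j,j+3}\setminus E_{j+3}$, then $|f_p(i)|>\gamma_j/2$. If $k\ge j+4$ and $i\in S_{j,k}$, then $|g_k(i)-g_{k-1}(i)|>3\gamma_k$, so $i\in E_k\cup E_{k-1}$. Thus $|S_{j,k}|\le a_{j,k}$, where

$$a_{j,j+3}=\#\{i:|f_p(i)|>\gamma_j/2\}+nr,\qquad a_{j,k}=17nr16^{-k}\quad(k\ge j+4).$$

Since $\sum_j\gamma_j^2\mathbf 1\{\gamma_j<2|t|\}\le16t^2/3$, we have

$$\sum_j\gamma_j^2a_{j,j+3}\le6nr.\tag{11}$$

**Step 5: summation.** Put

$$\xi_{j,k}=\log\mathbb E_{\omega\sim\pi_k^0}\exp\big(X^2_{j,S_{j,k}(\omega)}\big).$$

This is a nonnegative function of the signs that does not depend on $p$, and $\mathbb E\xi_{j,k}\le\log2$. By (T1), the mean of $X_{j,S_{j,k}}^2$ under $\pi_k^p$ is at most $D_k+\xi_{j,k}$. Split the $j$-th layer over the sets $S_{j,k}$, apply (8), and average over the procedure:

$$\Big|\sum_i\epsilon_i\phi_j(f_p(i))\Big|\lesssim\sum_{k\ge j+3}\gamma_j\sqrt{a_{j,k}}\Big(\sqrt\kappa+\gamma_j\sqrt{D_k+\xi_{j,k}}\Big).$$

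Now sum over $j\le J$. By Cauchy–Schwarz, (10) and (11), the terms with $k=j+3$ contribute at most a constant times

$$\sqrt{nr}\,\Big(\kappa\ell+\sum_j\gamma_j^2\xi_{j,j+3}\Big)^{1/2}.$$

The remaining terms contribute at most a constant times

$$\sqrt{nr}\sum_j\gamma_j\sum_{k\ge j+4}4^{-k}\Big(2^k\sqrt{\kappa(\ell+k)}+\sqrt{\xi_{j,k}}\Big).$$

Neither expression depends on $p$, and both have expectation $\lesssim\sqrt{nr\kappa\ell}$. ∎

The second lemma treats unbounded variables with an arbitrary joint law.

**Lemma 2.** *Let $(Z_u)_{u\in U}$ satisfy $\mathbb Ee^{Z_u^2}\le2$ for each $u$. Put $f_p=\sum_up(u)Z_u$ and $r_p=Pf_p^2$. With probability at least $1-\delta$ over $n$ independent copies of $Z$, for all $p$ and all finite $\eta\ge(1+\mathrm{KL}(p\|Q)+\log(1/\delta))/n$,*

$$|P_nf_p^2-r_p|\lesssim\sqrt{r_p\eta}\,\operatorname{Log}\frac1{r_p+\eta}+\eta\operatorname{Log}^2\frac1{r_p+\eta},\tag{12}$$

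$$\big|\sqrt{P_nf_p^2}-\sqrt{r_p}\big|\lesssim\sqrt\eta\,\operatorname{Log}(1/\eta).\tag{13}$$

*Proof.* Almost surely $\sum_uQ(u)e^{Z_u^2}<\infty$. On this event, (T1) shows that $f_p$ converges absolutely for every $p$ of finite relative entropy. Jensen's inequality gives $r_p\le\log2<1$.

First fix $\kappa\ge1$, $r\in(0,1]$ and $t\ge1$, and consider only those $p$ with $\mathrm{KL}(p\|Q)\le\kappa$ and $r_p\le r$. Put

$$\ell=\log(e/r),\qquad b=\sqrt{2\ell},\qquad \bar Z_u=Z_u\mathbf 1\{|Z_u|\le b\},\qquad \bar f_p=\sum_up(u)\bar Z_u .$$

**The truncated part.** Since $z^2\le e^{z^2/2}$,

$$P(f_p-\bar f_p)^2\le\sup_u\mathbb E\big[Z_u^2\mathbf 1\{|Z_u|>b\}\big]\le2e^{-\ell}\le r .$$

So $h_p=\bar f_p/(2b)$ is an average of variables in $[-1,1]$, and $Ph_p^2\le r':=r/(2\ell)$.

Let $\Delta=\sup_p|(P_n-P)h_p^2|$. By continuity, the supremum can be taken over a countable $\ell_1$-dense set of $p$. Apply (T2), and then apply Lemma 1 conditionally on the sample with radius $\min(1,r'+\Delta)$. Since $\log(e/r')\le2\ell$, this gives

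$$\mathbb E\Delta\lesssim\sqrt{(r'+\mathbb E\Delta)\kappa\ell/n},\qquad\text{and hence}\qquad \mathbb E\Delta\lesssim\sqrt{r'\kappa\ell/n}+\kappa\ell/n .$$

Now use (T5), noting that $Ph_p^4\le r'$, and multiply by $4b^2=8\ell$. With probability at least $1-e^{-t}$,

$$\sup_p|(P_n-P)\bar f_p^2|\lesssim\sqrt{\frac{r\ell(\kappa\ell+t)}n}+\frac{\ell(\kappa\ell+t)}n.\tag{14}$$

**The remainder.** Let $G_{uv}=Z_uZ_v-\bar Z_u\bar Z_v$ and $Y=\max(|Z_u|,|Z_v|)$. Then $|G_{uv}|\le Y^2\mathbf 1\{Y>b\}$ and $\mathbb Ee^{Y^2}\le4$. Using $Y^4\le32e^{Y^2/4}$, we get

$$\mathbb E\big[G_{uv}^2e^{|G_{uv}|/4}\big]\le128e^{-\ell}\le48r .$$

The inequality $e^z\le1+z+z^2e^{|z|}/2$ then gives

$$\mathbb Ee^{\pm\lambda(G_{uv}-PG_{uv})}\le e^{24r\lambda^2}\qquad(0<\lambda\le1/4).$$

Apply Markov's inequality to $\sum_{u,v}Q(u)Q(v)e^{\pm\lambda n(P_n-P)G_{uv}}$, and then apply (T1) to $p\otimes p$. With probability at least $1-2e^{-t}$,

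$$\sup_p|(P_n-P)(f_p^2-\bar f_p^2)|\le24r\lambda+\frac{2\kappa+t}{n\lambda}.$$

Choose $\lambda=\min\{1/4,\sqrt{(2\kappa+t)/(nr)}\}$. It follows that (14) holds with $f_p$ in place of $\bar f_p$, with probability at least $1-3e^{-t}$.

**All scales at once.** For integers $a,k\ge1$, use this estimate with $r=e^{1-a}$, $\kappa=k$ and $t=a+k+\log(3/\delta)$. The failure probabilities sum to less than $\delta$. Given $p$ and $\eta$, take $k=\lfloor\mathrm{KL}(p\|Q)\rfloor+1$ and choose $a$ with

$$e^{-a}<\min(1,r_p+\eta)\le e^{1-a}.$$

Then $r_p\le r\le e(r_p+\eta)$, $\ell=a\le2\operatorname{Log}(1/(r_p+\eta))$, and $\ell(\kappa\ell+t)/n\lesssim a^2\eta$. This proves (12).

For (13), divide (12) by $\sqrt{r_p}$ when $r_p\ge\eta\operatorname{Log}^2(1/\eta)$. Otherwise use $|\sqrt u-\sqrt v|\le\sqrt{|u-v|}$. ∎

The third lemma is where the state space structure enters.

**Lemma 3.** *If the variation index is at most $V$, there is a distribution $q$ on the cells such that $\mathrm{KL}(\nu_\theta\|q)\le\log(28mV\log T)$ for every SSM of dimension at most $m$.*

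*Proof.* Choose a partition with $\sum_Jv(J)\le2V$. Give weight $\lambda(c)=1$ to every cell $c$ that contains a point within distance one of an endpoint of some $J$. There are at most six such cells per interval.

Every other cell lies inside one interval $J$, and all its points are at distance more than one from $\partial J$. Give such a cell the weight

$$\lambda(c)=4m\,v(J)\int_c\frac{ds}{\operatorname{dist}(s,\partial J)} .$$

The total weight is at most $\sum_J(6+8m\,v(J)\log T)\le28mV\log T$.

For fixed $A$ and $B$, the functions $s\mapsto C'e^{A(T-s)}B$, with $C'$ a complex row vector, form a shift-invariant space of dimension at most $m$. On a cell of the second kind, either $w_\theta$ vanishes or (T7) gives

$$|w_\theta(s)|\le\frac{4m\,v(J)\|w_\theta\|_1}{\operatorname{dist}(s,\partial J)}.$$

Hence $\nu_\theta(c)\le\lambda(c)$ for every cell. Take $q$ proportional to $\lambda$. ∎

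*Proof of Theorem 1.* We first prove the statement for a general $q$.

**Dyadic expansion.** For $k\ge0$, cut each cell into $2^k$ equal intervals, which we call intervals of level $k$. Let $t_I$ be the left endpoint of $I$. At level zero put $Y_I=\tilde x(t_I)$. At level $k\ge1$ put

$$Y_I=2^{kH}\big(\tilde x(t_I)-\tilde x(t_{I'})\big),$$

where $I'$ is the parent of $I$. By Assumption 1, all the variables $\pm Y_I$, $\pm1$ and $-y$ have sub-Gaussian norm at most $s_0=\max(\sigma,L,2)$. Divided by $s_0$, they form the family $(Z_u)$ to which we apply Lemma 2.

Telescoping and uniform continuity of the paths give

$$\int_0^T\rho_\theta(T-s)x(s)\,ds-y=\sum_{k\ge0}2^{-kH}\sum_{I\text{ of level }k}Y_I\int_Iw_\theta\ +b_\theta-y .$$

Using superscripts for positive and negative parts, assign weight $2^{-kH}\int_Iw_\theta^\pm$ to $\pm Y_I$, weight $b_\theta^\pm$ to $\pm1$, and weight $1$ to $-y$. With $G=(1-2^{-H})^{-1}$, the total weight is $G\|w_\theta\|_1+|b_\theta|+1$. Let $p$ be the normalized weights. The prediction error then equals $W'f_p$, where

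$$W_\theta\le W'\le s_0GW_\theta .$$

**Relative entropy.** Let $Q$ give mass $1/6$ to each of $1$, $-1$ and $-y$. For an interval $I$ of level $k$ in the cell $c$, let $Q$ give each of $\pm Y_I$ the mass

$$\tfrac14G^{-1}2^{-kH}2^{-k}q(c).$$

These masses sum to one.

If $\|w_\theta\|_1>0$, let $p'$ be $p$ conditioned on the variables $\pm Y_I$. Then $p'/Q\le4\cdot2^k\nu_\theta(c)/q(c)$. Under $p'$, the cell has law $\nu_\theta$, and the level has law $G^{-1}2^{-kH}$, with mean $G-1$. So

$$\mathrm{KL}(p'\|Q)\le\mathrm{KL}(\nu_\theta\|q)+\log4+(G-1)\log2 .$$

The distribution $p$ is a mixture of $p'$ and of point masses with relative entropy $\log6$. Convexity gives

$$\mathrm{KL}(p\|Q)\le\mathrm{KL}(\nu_\theta\|q)+G+1,$$

and this also holds when $\|w_\theta\|_1=0$.

We may therefore apply Lemma 2 with $(G+2)\eta$ in place of $\eta$. Since $R_x=W'^2r_p$ and $R_n=W'^2P_nf_p^2$, inequalities (12) and (13) give (3) and (4).

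**Choice of prior.** If $T\le mV\log T$, take $q$ uniform, so that $\mathrm{KL}(\nu_\theta\|q)\le\log\lceil T\rceil$. Otherwise take $q$ from Lemma 3. In both cases $1+\mathrm{KL}(\nu_\theta\|q)\le5\Lambda$, with $\Lambda$ as in (2). This proves the first statement. ∎

## C Proof for Theorem 2

Put

$$\Gamma=\max\{\min(m,T),\ \min(V,T),\ \log T\},$$

and let $N=2^D$ be the largest power of two with $N^6\le\Gamma$. Since $\Gamma\le\min\{T,mV\log T\}\le\Gamma^3$, we have $D\asymp\Lambda$. By increasing $T_0$, we may assume that $N$ exceeds any given absolute constant.

In this appendix, $t=T-s$ denotes the lag. We first build kernels that read the input on separate windows.

**Lemma 4.** *There are a positive continuous function $\beta$ on $[0,T]$, intervals $I_1,\dots,I_N\subset[0,T]$ at mutual distance at least $N$, and nonnegative kernels $\rho_1,\dots,\rho_N$ such that:*

1. *the variance profile $\beta^2$ has variation index at most $V$;*
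2. *$\int_0^T\rho_u\beta=1$ and $\int_{I_u}\rho_u\beta\ge1-N^{-2}$ for every $u$;*
3. *every linear combination of at most $m$ of the $\rho_u$ is the kernel of a stable SSM of dimension at most $m$.*

*Proof.* We specify each $\rho_u$ up to normalization. It suffices to bound the fraction of mass outside $I_u$ on $[0,\infty)$, because restricting to $[0,T]$ can only reduce this fraction. At least one of the following cases applies.

**Many states: $N^6\le\min(m,T)$.** Take

$$\beta=1,\qquad\rho_u(t)\propto t^{uN^4-1}e^{-t},\qquad I_u=\{t:|t-uN^4|\le N^4/4\}.$$

This gamma density has mean and variance $uN^4\le N^5$. By Chebyshev's inequality, its mass outside $I_u$ is at most $16N^{-3}$. One Jordan block of size $N^5$ with eigenvalue $-1$ realizes all linear combinations of these kernels.

**Long horizon: $N^6\le\log T$.** With $t_u=N^{5u}$, take

$$\beta=1,\qquad\rho_u(t)\propto e^{-t/t_u},\qquad I_u=[t_u/N^3,\ Nt_u].$$

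The mass outside $I_u$ is at most $N^{-3}+e^{-N}$, and $Nt_N\le T$. Each kernel needs one state.

**Changing variance: $N^6\le\min(V,T)$.** With $t_u=2Nu$ and $S=2N(N+1)$, take

$$\beta(t)=e^{-(S-t)_+^2/2},\qquad\rho_u(t)\propto e^{-(S-t_u)t},\qquad I_u=\{t:|t-t_u|\le N/2\}.$$

After scaling, $\rho_u\beta=e^{-(t-t_u)^2/2}$ on $[0,S]$, and its integral beyond $S$ is at most $e^{-2N^2}$. So the fraction of mass outside $I_u$ is $\mathcal O(e^{-N^2/8})$. Each kernel needs one state and is stable because $S>t_u$. Cutting $[0,S]$ into unit intervals shows that the variation index is at most $S+1\le V$. ∎

*Proof of Theorem 2.* Set

$$a=\log(ek),\qquad d=\max\big\{1,\lfloor\log_2\min(\sqrt k,\,m,\,\sqrt N)\rfloor\big\}.$$

Then $2^d\le\min(m,2\sqrt k)$, $d\le D/2$, and $\log(e\min\{k,m,T\})\lesssim d\lesssim a$.

**The data.** Identify $\{1,\dots,N\}$ with $\mathbb F_2^D$, and put $\chi_u(z)=(-1)^{u\cdot z}$. Take three independent variables: a uniform $X\in\mathbb F_2^D$, a uniform sign $\zeta$, and a symmetric $\xi\in\{0,\pm\sqrt a\}$ with

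$$\mathbb P(\xi\ne0)=\frac{2^d}{2ka}\le\frac1{a\sqrt k}.$$

Then $\mathbb E\xi^2=2^d/(2k)\le1$. Also $e^{a/4}-1\le(a/4)(ek)^{1/4}$, so $\|\xi\|_{\rm sg}\le2$.

Choose functions $b_u:[0,T]\to[0,1]$ with $b_u=1$ on $I_u$ and $\sum_ub_u^2=1$, by interpolating with a cosine and a sine across each gap between consecutive windows. At most two of them are nonzero at any point, and each is $\pi/(2N)$-Lipschitz. Define $y=0$ and

$$x(T-t)=\beta(t)\Big(\zeta+\xi\sum_ub_u(t)\chi_u(X)\Big).$$

The mean is zero. Since the characters are orthonormal, the variance is $\beta(t)^2(1+\mathbb E\xi^2)$, so the variation index is at most $V$. Moreover,

$$\|\tilde x(s)\|_{\rm sg}\le2+2\sqrt2\le5,\qquad|\tilde x(s)-\tilde x(s')|\le\frac{\pi|\xi|}N|s-s'| .$$

This verifies Assumption 1. If $k\le\min(m,T)$, then $a\lesssim\log N$, and the paths of $\tilde x$ are $1$-Lipschitz.

**The models.** Take $M=2^{d(D-d)}$ distinct $d$-dimensional subspaces $E\subset\mathbb F_2^D$, for example the graphs of the linear maps $\mathbb F_2^d\to\mathbb F_2^{D-d}$. Then $\log M\asymp dD$. For each $E$, choose $z_E\notin E^\perp$, put $F_E=z_E+E^\perp$, and define

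$$\rho_E=\frac\Psi2\,2^{-d}\sum_{u\in E}\chi_u(z_E)\rho_u .$$

By Lemma 4, this is the kernel of a stable SSM of dimension at most $m$, and its measure $\psi$ is at most $\Psi$. Let $\Theta$ consist of these models.

The output of $\rho_u$ is $\zeta+\xi(\chi_u(X)+e_u(X))$, where $|e_u|\le(1+\sqrt2)N^{-2}\le1/N$. We also have

$$\sum_{u\in E}\chi_u(z_E)=0,\qquad2^{-d}\sum_{u\in E}\chi_u(z_E)\chi_u(X)=\mathbf 1_{F_E}(X).$$

So $\zeta$ cancels exactly, and the loss of $\rho_E$ is $\Psi^2h_E/4$, where

$$h_E=\xi^2\big(\mathbf 1_{F_E}(X)+e_E(X)\big)^2,\qquad|e_E|\le1/N\le1/4 .$$

Thus $0\le h_E\le2a$ and $Ph_E\le\mathbb E\xi^2\,(2^{1-d}+2N^{-2})\le2/k$. In particular, every model in $\Theta$ has risk at most $\Psi^2/k$.

**The gap.** For $E\ne E'$, the intersection $F_E\cap F_{E'}$ has at most half the size of $F_E$. Hence the event $\{\xi\ne0,\ X\in F_E\triangle F_{E'}\}$ has probability at least $1/(2ka)$. On this event, $|h_E-h_{E'}|\ge a/2$.

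Put $n'=n/(2ka)$. For large $c_1$, the assumption on $n$ gives $n'\ge16\log M$. By the Chernoff bound, the event for a given pair occurs fewer than $n'/2$ times in the sample with probability at most $e^{-n'/8}\le M^{-2}$. So, with probability at least $1/2$, the $M$ vectors of sample values of the $h_E$ have pairwise distances at least $a\sqrt{n'/8}$. For such samples, (T6) gives

$$\mathbb E_\epsilon\max_E\sum_i\epsilon_ih_E(x_i)\gtrsim\min\{a\sqrt{n'\log M},\ an'\}=a\sqrt{n'\log M}.$$

Now use the lower inequality in (T2), together with $Ph_E\le2/k$ and $\mathbb E|\sum_i\epsilon_i|\le\sqrt n$. For an absolute constant $c'>0$,

$$\mathbb E\max_E|(P_n-P)h_E|\ge c'\sqrt{\frac{adD}{kn}}-\frac1{k\sqrt n}.$$

Once $D$ exceeds an absolute constant, the second term is at most half of the first. Multiplying by $\Psi^2/4$ proves (6). ∎

## D Proof for Proposition 1

Square the inequality $\sqrt{R_x}\le\sqrt{R_n}+e_nW_\theta$, using $(u+v)^2\le(1+a)(u^2+v^2/a)$ and $W_\theta^2\le2(\tau(\theta)+1)$. For every $\theta\in\Theta$,

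$$R_x(\theta)\le(1+a)\big[R_n(\theta)+\lambda(\tau(\theta)+1)\big].$$

The same inequality holds with $R_x$ and $R_n$ exchanged. Apply the first to $\hat\theta$, use the minimality of $\hat\theta$, and then apply the second to $\theta$:

$$R_x(\hat\theta)\le(1+a)\big[R_n(\theta)+\lambda(\tau(\theta)+1)\big]\le(1+a)^2\big[R_x(\theta)+2\lambda(\tau(\theta)+1)\big].$$

Taking the infimum over $\theta\in\Theta$ completes the proof. ∎
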